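# A Short Proof of the Gain from Post-estimation Adjustments in Data-driven Decision-making

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predict-then-optimize (PTO) treats an estimated parameter as if it were the true one. Albert, Biggs, Chen, and Wang (2025) showed that a closed-form, data-driven adjustment of the estimate raises the expected reward by an explicit amount of order $n^{-2}$. Their proof expands the expected reward to fourth order, with a fifth-order remainder, and tracks the moments of the adjusted estimator. We give a shorter proof that subtracts the adjusted and unadjusted rewards before taking expectations. The difference is exactly a sum of three terms. Two are handled by continuity and the Cauchy–Schwarz inequality, and the third by clearing a denominator. The same identity yields the single-parameter and multi-parameter oracle results. The argument needs three derivatives instead of five and no convergence rate for the variance estimator. It also traces the difference between the oracle and data-driven gains to a single sign.

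**Key words:** predict-then-optimize, second-order asymptotics, pricing

## 1. Introduction

A decision-maker (DM) who does not know a parameter of the environment commonly estimates it and then acts as though the estimate were correct. This practice is called predict-then-optimize (PTO). Let $F(z,\theta)$ be the reward of decision $z$ under parameter $\theta$, and let $z(\theta)$ be the best decision. A DM who acts on an estimate $x$ earns the *surrogate reward* $R_\theta(x)=F(z(x),\theta)$. This function peaks at $x=\theta$, but it need not be symmetric about the peak. We borrow the running example of Albert et al. (2025).

**Example 1 (Pricing with Linear Demand).** Demand at price $p$ is $a-\theta p$, with $a>0$ known and $\theta>0$ unknown. An estimate $x$ leads to the price $a/(2x)$ and the revenue
$$R_\theta(x)=\frac{a^2}{2x}-\frac{a^2\theta}{4x^2}.$$
The asymmetry is measured by $C=\theta R_\theta'''(\theta)/R_\theta''(\theta)$, which here equals $-6$ for every $\theta$.

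Albert et al. (2025) show how to exploit such a constant $C$. Suppose that $\hat\theta_n$ is nearly unbiased with variance about $\sigma_\theta^2/n$, and that $\hat\sigma_n^2$ estimates $\sigma_\theta^2$. Their main result (their Proposition 3) is that
$$\tilde\theta_n=\hat\theta_n\Big(1+\frac{(2-C)\hat\sigma_n^2}{2n\hat\theta_n^2}\Big)\quad\text{satisfies}\quad n^2\,\mathbb E\big[R_\theta(\tilde\theta_n)-R_\theta(\hat\theta_n)\big]\to-\frac{R_\theta''(\theta)(2-C)^2\sigma_\theta^4}{8\theta^2}\ge0. \tag{1}$$
To prove it, they expand each expected reward about $\theta$ to accuracy $o(n^{-2})$. This requires the second through fifth moments of $\tilde\theta_n-\theta$, which in turn require a two-variable expansion of $\hat\sigma_n^2/\hat\theta_n$. Most of the resulting terms cancel or are discarded. The moment calculation is carried out separately for each of their two oracle results as well.

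In this paper, we never approximate either expected reward. Write $\delta_n=\hat\theta_n-\theta$ for the error and $\tilde\theta_n=\hat\theta_n+U_n/n$ for the adjusted estimator. For every sample,
$$n^2\big[R_\theta(\tilde\theta_n)-R_\theta(\hat\theta_n)\big]=R_\theta''(\theta)\,nU_n\delta_n+\tfrac12T_nU_n\,n\delta_n^2+\tfrac12H_nU_n^2, \tag{2}$$
where $H_n$ and $T_n$ are averages of $R_\theta''$ and $R_\theta'''$ near $\theta$. Each term supplies one term of the limit, and there is no remainder. This identity leads to three contributions.

- We give a complete, elementary proof of (1) in about a page (Appendix A). It computes no moments of the adjusted estimator and does not expand the ratio $\hat\sigma_n^2/\hat\theta_n$.
- We obtain both oracle results, including their optimality statements, from the same identity in a few further lines each.
- We weaken the hypotheses used in the original proof. The reward needs no fourth or fifth derivative, and the variance estimator needs no rate of convergence. The second change admits the usual least-squares variance estimator in Example 1.

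## 2. Related literature

Several lines of work improve on PTO by using the structure of the decision problem, including smart predict-then-optimize (Elmachtoub and Grigas 2022) and operational data analytics (Feng and Shanthikumar 2023). Gotoh et al. (2021) obtain higher-order gains over sample average approximation, and Lam and Wang (2026) determine when a perturbation of it can give a first-order gain.

The closest work is Albert et al. (2025). The model, the adjustments, and the limits in our Propositions 1, 2, and 3 are those of their Propositions 2, 3, and 4. We know of no earlier proof of these results other than theirs. He et al. (2026) carry the adjustment idea to rollout decisions. Like us, they assume three derivatives of polynomial growth, but they study data-independent shifts in a Gaussian Bayesian model.

Corrections of order $1/n$ are classical in statistics. Ghosh and Sinha (1981) characterize when an estimator $\hat\theta+d(\hat\theta)/n$ improves the mean squared error of maximum likelihood to order $n^{-2}$. Rukhin and Kim (1993) expand the risk for estimating a mean under a general loss. Both of our devices also have precedents. Working with the difference of two losses is standard for squared error (Stein 1981), and (2) extends that identity to a smooth reward. Clearing the denominator of a ratio, instead of expanding it, is how Hartley and Ross (1954) obtain the exact bias of the ratio estimator. Our contribution is to show that these two devices suffice for the results above.

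For linear demand, lost revenue is proportional to the squared error of the price, so the problem is one of estimating a reciprocal or a ratio. The adjusted prices then have forms studied by Beale (1962), Zellner (1978), and Srivastava and Bhatnagar (1981). The constant $(2-C)/2=4$ also appears in the modified estimator of Fuller (1977).

## 3. Framework for Single-parameter Adjustment

**Setup and Notation.** Fix any $\theta\ne0$ and write $R=R_\theta$. An adjustment coefficient $\lambda_n$, possibly random, defines the *step* $U_n=\lambda_n\hat\theta_n$. The adjusted estimator and its scaled gain over PTO are
$$\tilde\theta_n=\hat\theta_n\Big(1+\frac{\lambda_n}{n}\Big)=\hat\theta_n+\frac{U_n}{n},\qquad G_n=n^2\big(\mathbb E[R(\tilde\theta_n)]-\mathbb E[R(\hat\theta_n)]\big).$$
For a constant $x$, we write $X_n\xrightarrow{*}x$ if $X_n\to x$ in probability and $\mathbb E|X_n|^p=O(1)$ for every $p\ge1$.

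**Assumption 1 (The Estimator).** *The error $\delta_n=\hat\theta_n-\theta$ satisfies:*

1. $n\mathbb E[\delta_n^2]\to\sigma_\theta^2>0$.
2. $n\mathbb E[\delta_n]\to0$.
3. $\mathbb E|\delta_n|^p=O(n^{-p/2})$ *for* $p=3,4,\dots$

**Assumption 2 (The Surrogate Reward).**

1. $R'(\theta)=0$ *and* $R''(\theta)<0$.
2. $R'''(\theta)/R''(\theta)=C/\theta$, *where $C$ does not depend on $\theta$.*
3. *$R'''$ is continuous and polynomially bounded on a fixed interval $I$ that contains $\theta$ and, for all large $n$, almost surely contains $\hat\theta_n$ and $\tilde\theta_n$.*

**Relation to the Original Assumptions.** We read three points in Albert et al. (2025) as their proofs use them.

- The first-order condition is printed as $R'(\theta)=1$ and used as $R'(\theta)=0$.
- The bias condition is printed as $\mathbb E|\delta_n|=o(n^{-1})$ and used in the weaker form above. The printed form would contradict Assumption 1(1), since it gives $(\mathbb E\delta_n^2)^2\le\mathbb E|\delta_n|\,\mathbb E|\delta_n|^3=o(n^{-5/2})$.
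- The bound $|R^{(5)}|\le M$ is printed for the segment from $\theta$ to $\hat\theta_n$, and is also applied on the segment from $\theta$ to $\tilde\theta_n$. Without some control on the second segment, (1) is false (see the end of Appendix A).

The bound on the two segments implies Assumption 2(3). Take $I$ to be the largest interval containing $\theta$ on which $|R^{(5)}|\le M$. There $R'''$ is continuous and grows at most quadratically.

Taking expectations in (2) gives a formula for any convergent step.

**Lemma 1 (Gain from a Step).** *Suppose Assumptions 1 and 2 hold and $U_n\xrightarrow{*}u$. Then*
$$G_n=R''(\theta)\Big(n\mathbb E[U_n\delta_n]+\frac{Cu\sigma_\theta^2}{2\theta}+\frac{u^2}{2}\Big)+o(1). \tag{3}$$

The three terms reflect how the step moves with the error, how asymmetric the reward is, and how much the added bias costs. For a given adjustment, only the first remains to be computed.

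### 3.1. The Oracle Adjustment

An oracle uses a deterministic coefficient, which may depend on $\theta$ and $\sigma_\theta$.

**Proposition 1 (Oracle Gain).** *Fix $\lambda\in\mathbb R$, let $\lambda_n=\lambda$, and suppose Assumptions 1 and 2 hold. Then*
$$\lim_{n\to\infty}G_n=\frac{R''(\theta)}{2}\big(\lambda^2\theta^2+(C+2)\lambda\sigma_\theta^2\big). \tag{4}$$
*The right-hand side has the unique maximizer $\lambda^*=-(C+2)\sigma_\theta^2/(2\theta^2)$, where it equals*
$$-\frac{R''(\theta)(C+2)^2\sigma_\theta^4}{8\theta^2}\ge0.$$

**Why Three Derivatives Suffice.** Consider $R(x)=-(x-\theta)^2-|x-\theta|^{7/2}$, which satisfies Assumption 2 with $C=0$. It has no fourth-order expansion at $\theta$, and its second term lowers $\mathbb E[R(\hat\theta_n)]$ by an amount of order $n^{-7/4}$, larger than the gain itself. Identity (2) never has to evaluate that amount, because it is common to both rewards.

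### 3.2. The Data-driven Adjustment

We now replace $\theta$ and $\sigma_\theta^2$ in the coefficient by their estimates.

**Assumption 3 (The Variance Estimator).**

1. $\hat\sigma_n^2\xrightarrow{*}\sigma_\theta^2$.
2. $n\mathbb E[\delta_n(\hat\sigma_n^2-\sigma_\theta^2)]\to0$.

**Assumption 4 (The Denominator).** *For some $\varepsilon>0$ and all $n$, $|\hat\theta_n|\ge\varepsilon$ almost surely.*

Assumptions 3(2) and 4 are the original ones. In place of Assumption 3(1), Albert et al. (2025) require a bias of $o(n^{-1})$ and $\mathbb E[(\hat\sigma_n^2-\sigma_\theta^2)^j]=O(n^{-j})$ for all $j\ge2$. Taking $j$ even shows that their condition implies ours. The next proposition is the main result and contains (1).

**Proposition 2 (Data-driven Gain).** *Fix $k\in\mathbb R$, let $\lambda_n=k\hat\sigma_n^2/\hat\theta_n^2$, and suppose Assumptions 1–4 hold. Then*
$$\lim_{n\to\infty}G_n=\frac{R''(\theta)\sigma_\theta^4}{2\theta^2}\,k(k+C-2). \tag{5}$$
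*The right-hand side has the unique maximizer $k^*=(2-C)/2$, where it equals*
$$-\frac{R''(\theta)(2-C)^2\sigma_\theta^4}{8\theta^2}\ge0.$$

**The Source of the Sign Change.** The oracle step is proportional to $\hat\theta_n$, and the data-driven step is inversely proportional to it. As a result, $n\mathbb E[U_n\delta_n]$ tends to $+u\sigma_\theta^2/\theta$ in the first case and to $-u\sigma_\theta^2/\theta$ in the second. The other terms of (3) are the same. This sign accounts for the whole difference between $C+2$ in (4) and $C-2$ in (5).

**Least Squares in Example 1.** Suppose the demand errors are i.i.d. centered normal, and the prices are fixed with $n^{-1}\sum_ip_i^2$ converging to a positive limit. Let $\hat\theta_n$ be the least-squares estimator truncated below at $\varepsilon\in(0,\theta)$. Truncation changes each moment by an exponentially small amount, so Assumptions 1 and 4 hold. Let $\hat\sigma_n^2$ be $n$ times the usual squared standard error. It is a convergent multiple of a $\chi^2_{n-1}/(n-1)$ variable independent of $\hat\theta_n$, so Assumption 3 holds. For $k\ge0$, Assumption 2 holds with $I=[\varepsilon,\infty)$.

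Thus $k=4$ gives $G_n\to4a^2\sigma_\theta^4/\theta^5$. The variance of $\hat\sigma_n^2$ is of exact order $n^{-1}$ here, so the original moment condition fails at $j=2$.

## 4. Multi-parameter Adjustment

Identity (2) holds in any dimension. Let $\theta$, $\delta_n$, and $U_n$ take values in $\mathbb R^m$, keep $\tilde\theta_n=\hat\theta_n+U_n/n$, and read $\xrightarrow{*}$ entrywise. Write $H=\nabla^2R(\theta)$ and $T=\nabla^3R(\theta)$. The bracket $\langle\cdot,\cdot\rangle$ is the entrywise inner product, so that $\langle T,u\otimes\Sigma\rangle=\sum_{i,j,l}T_{ijl}u_i\Sigma_{jl}$.

**Assumption 5 (The Vector Estimator).** *We have $n\mathbb E[\delta_n]\to0$, $n\mathbb E[\delta_n\delta_n^\top]\to\Sigma$, and $\mathbb E\|\delta_n\|^p=O(n^{-p/2})$ for $p=3,4,\dots$*

**Assumption 6 (The Multivariate Reward).**

1. $\nabla R(\theta)=0$.
2. *Some matrix $M$ satisfies $\langle T,(\Lambda\theta)\otimes\Sigma\rangle=\langle H,\Lambda M\rangle$ for all diagonal $\Lambda$.*
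3. *$\nabla^3R$ is continuous and polynomially bounded on a fixed convex set that contains $\theta$ and, for all large $n$, almost surely contains $\hat\theta_n$ and $\tilde\theta_n$.*

These are the original assumptions, except that part (3) weakens a uniform bound on $\nabla^5R$.

**Lemma 2 (Gain from a Vector Step).** *Suppose Assumptions 5, 6(1), and 6(3) hold and $U_n\xrightarrow{*}u$. Then*
$$G_n=n\mathbb E[U_n^\top H\delta_n]+\tfrac12\langle T,u\otimes\Sigma\rangle+\tfrac12u^\top Hu+o(1). \tag{6}$$

**Proposition 3 (Multi-parameter Oracle Gain).** *Let $U_n=\Lambda\hat\theta_n$ with $\Lambda=\operatorname{diag}(\lambda)$, and suppose Assumptions 5 and 6 hold. Then*
$$\lim_{n\to\infty}G_n=\tfrac12\big(\lambda^\top A\lambda+b^\top\lambda\big),\qquad A_{ij}=H_{ij}\theta_i\theta_j,\qquad b_i=\sum_jH_{ij}(2\Sigma+M)_{ij}.$$
*When $A$ is negative definite, this quadratic has the unique maximizer $\lambda^*=-\frac12A^{-1}b$.*

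Albert et al. (2025) turn to the bootstrap for data-driven adjustment when $m>1$. In their two-parameter pricing model, Lemma 2 also handles a closed-form rule.

**Example 2 (Unknown Intercept and Slope).** Let demand be $\theta_1-\theta_2p$ with $\theta_2>0$. Suppose Assumption 5 holds and $\hat\theta_{n,2}\ge\varepsilon>0$. Let $s$ be the second column of $\Sigma$, and let its estimator satisfy $\hat s_n\xrightarrow{*}s$, $\hat s_{n,2}\ge0$, and $n\mathbb E[\hat s_n\delta_n^\top]\to0$. Appendix B shows that the step $U_n=4\hat s_n/\hat\theta_{n,2}$ gives
$$G_n\to\frac{8}{\theta_2}\big(\Sigma_{22}\,g^\top\Sigma g+(g^\top s)^2\big),\qquad g=\frac{(\theta_2,-\theta_1)^\top}{2\theta_2^2}. \tag{7}$$
This limit is positive for every $\theta$ at which $\Sigma$ is positive definite. The resulting price is a ratio estimator of Beale's form with Fuller's constant.

## 5. Conclusion

The gain from a post-estimation adjustment is easier to compute than either of the two rewards being compared. One exact identity reduces the oracle, data-driven, and multi-parameter guarantees of Albert et al. (2025) to a single cross moment between the step and the estimation error. A natural next question is which multi-parameter models, beyond linear demand, admit a data-driven step for which (6) has a positive limit at every parameter value.

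## Appendix A. Proofs in Section 3

The relation $\xrightarrow{*}$ is preserved by sums and products, by the Minkowski and Cauchy–Schwarz inequalities. Under Assumption 1, we have $\delta_n\xrightarrow{*}0$ and
$$X_n\xrightarrow{*}x\quad\Longrightarrow\quad\mathbb E[X_n]\to x\quad\text{and}\quad\mathbb E[X_n\,n\delta_n^2]\to x\sigma_\theta^2. \tag{8}$$
Indeed, bounded fourth moments make $(X_n-x)^2$ uniformly integrable, so $\|X_n-x\|_{L^2}\to0$. This gives the first limit. The second follows from Assumption 1(1), because $\|n\delta_n^2\|_{L^2}=O(1)$ and
$$\big|\mathbb E[(X_n-x)\,n\delta_n^2]\big|\le\|X_n-x\|_{L^2}\,\|n\delta_n^2\|_{L^2}\to0.$$

**Proof of Lemma 1.** Integrating $R'''$ shows that $R''$ and $R$ are also polynomially bounded on $I$. In particular, both expected rewards are finite for large $n$. Apply Taylor's formula to $R$ at $\hat\theta_n$ and to $R'$ at $\theta$, using $R'(\theta)=0$:
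$$
\begin{aligned}
R(\tilde\theta_n)-R(\hat\theta_n)&=R'(\hat\theta_n)\frac{U_n}{n}+\frac{H_nU_n^2}{2n^2},& H_n&=\int_0^12(1-t)\,R''(\hat\theta_n+tU_n/n)\,dt,\\
R'(\hat\theta_n)&=R''(\theta)\delta_n+\frac{T_n\delta_n^2}{2},& T_n&=\int_0^12(1-t)\,R'''(\theta+t\delta_n)\,dt.
\end{aligned}
$$
Substituting the second line into the first gives identity (2):
$$n^2\big[R(\tilde\theta_n)-R(\hat\theta_n)\big]=R''(\theta)\,nU_n\delta_n+\tfrac12T_nU_n\,n\delta_n^2+\tfrac12H_nU_n^2.$$

The variables $H_n$ and $T_n$ average $R''$ and $R'''$ over points of $I$ whose distance from $\theta$ is at most $|\delta_n|+|U_n|/n\xrightarrow{*}0$. Hence $H_n\xrightarrow{*}R''(\theta)$ and $T_n\xrightarrow{*}R'''(\theta)$: continuity gives convergence in probability, and polynomial growth bounds the moments. By (8), the means of the last two terms tend to $\frac12R'''(\theta)u\sigma_\theta^2$ and $\frac12R''(\theta)u^2$. Since $R'''(\theta)=CR''(\theta)/\theta$, this is (3). $\square$

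**Proof of Proposition 1.** Here $U_n=\lambda(\theta+\delta_n)\xrightarrow{*}\lambda\theta$, and
$$n\mathbb E[U_n\delta_n]=\lambda\theta\,n\mathbb E[\delta_n]+\lambda\,n\mathbb E[\delta_n^2]\to\lambda\sigma_\theta^2.$$
Lemma 1 gives (4), a strictly concave quadratic in $\lambda$ with the stated maximizer and maximum. $\square$

**Proof of Proposition 2.** The step $U_n=k\hat\sigma_n^2/\hat\theta_n$ tends in probability to $u=k\sigma_\theta^2/\theta$, and $|U_n|\le|k\hat\sigma_n^2|/\varepsilon$. Thus $U_n\xrightarrow{*}u$. Clearing the denominator $\hat\theta_n=\theta+\delta_n$ gives
$$\theta U_n=k\hat\sigma_n^2-U_n\delta_n.$$
Multiply by $n\delta_n$ and take expectations:
$$\theta\,n\mathbb E[U_n\delta_n]=k\,n\mathbb E[\hat\sigma_n^2\delta_n]-\mathbb E[U_n\,n\delta_n^2]\to0-u\sigma_\theta^2.$$
The first limit uses Assumptions 1(2) and 3(2), and the second is (8). Lemma 1 now gives
$$G_n\to\frac{R''(\theta)}{2}\Big(u^2+(C-2)\frac{u\sigma_\theta^2}{\theta}\Big)=\frac{R''(\theta)\sigma_\theta^4}{2\theta^2}\,k(k+C-2).$$
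Finally, $R''(\theta)<0$, and $k(k+C-2)$ attains its minimum $-(2-C)^2/4$ only at $k=(2-C)/2$. $\square$

**Remark (The Reward Must Be Controlled at the Adjusted Estimate).** The following example is not used in the proofs. It justifies our reading of the original derivative bound.

Let $\theta=\sigma_\theta^2=1$. Take a smooth $R\le0$ equal to $-(x-1)^2$ on $[0,2]$ and to $-e^{2x}$ on $[4,\infty)$, so that $C=0$ and $k^*=1$. For $n\ge4$, let $\hat\theta_n=1\pm n^{-1/2}$ with equal probabilities. Independently, let $\hat\sigma_n^2$ equal $2n^2$ with probability $e^{-n}$ and $1$ otherwise.

Assumptions 1, 2(1), 2(2), and 4 hold, as do all the original conditions on the variance estimator. Moreover, $R^{(5)}=0$ between $\theta$ and $\hat\theta_n$. Yet $\tilde\theta_n\ge n$ on the rare event, so $G_n\le n^2(n^{-1}-e^n)\to-\infty$ and (1) fails.

## Appendix B. Proofs in Section 4

**Proof of Lemma 2.** Define $H_n$ and $T_n$ as in the proof of Lemma 1, with $\nabla^2R$ and $\nabla^3R$ as integrands. The same two Taylor formulas give
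$$n^2\big[R(\tilde\theta_n)-R(\hat\theta_n)\big]=nU_n^\top H\delta_n+\tfrac12\langle T_n,U_n\otimes n\delta_n\delta_n^\top\rangle+\tfrac12U_n^\top H_nU_n.$$
As before, continuity and polynomial growth give $H_n\xrightarrow{*}H$ and $T_n\xrightarrow{*}T$. Each $n\delta_{n,j}\delta_{n,l}$ is bounded in $L^2$ and has mean tending to $\Sigma_{jl}$, so (8) holds with these in place of $n\delta_n^2$ and $\sigma_\theta^2$. Applying it to each summand of the last two terms gives (6). $\square$

**Proof of Proposition 3.** We have $U_n=\Lambda\theta+\Lambda\delta_n\xrightarrow{*}\Lambda\theta$. By Assumption 5, the first term of (6) tends to $\langle H,\Lambda\Sigma\rangle$. By Assumption 6(2), the second equals $\frac12\langle H,\Lambda M\rangle$. These sum to $\frac12b^\top\lambda$. The third is $\frac12(\Lambda\theta)^\top H(\Lambda\theta)=\frac12\lambda^\top A\lambda$. If $A$ is negative definite, the limit is strictly concave in $\lambda$, and its maximizer solves $2A\lambda+b=0$. $\square$

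**Proof of (7).** An estimate $x$ gives the price $x_1/(2x_2)$, and lost revenue is $\theta_2$ times the squared price error. Therefore
$$R(\theta+d)-R(\theta)=-\frac{\theta_2(g^\top d)^2}{(1+d_2/\theta_2)^2}=-\theta_2(g^\top d)^2+2(g^\top d)^2d_2+O(\|d\|^4).$$
Assumption 6(1) holds, and Assumption 6(3) holds on $\{x:x_2\ge\min(\varepsilon,\theta_2)\}$. The quadratic and cubic terms give
$$H=-2\theta_2gg^\top,\qquad\tfrac12\langle T,u\otimes\Sigma\rangle=2u_2\,g^\top\Sigma g+4(g^\top u)(g^\top s).$$
As in Proposition 2, $U_n\xrightarrow{*}u=4s/\theta_2$ and $\theta_2U_n=4\hat s_n-U_n\delta_{n,2}$, so $n\mathbb E[U_n^\top H\delta_n]\to-u^\top Hs/\theta_2$. The three terms of (6) thus tend to
$$\frac{8(g^\top s)^2}{\theta_2},\qquad\frac{8\Sigma_{22}\,g^\top\Sigma g+16(g^\top s)^2}{\theta_2},\qquad-\frac{16(g^\top s)^2}{\theta_2}.$$
Their sum is the limit in (7). $\square$
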